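# SAME LABELS, EVERY LEARNER: THE PRICE OF FACTORIZATION-INDEPENDENT ACTIVE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Equivalent factorizations of a low-rank adaptation (LoRA) update define different learners. A recent proposal is to select labels by a rule that cannot depend on the factorization. We determine what this requirement costs in Gaussian tasks with a prescribed prediction target. Consider $L$ blocks of rank $r\ge2$, refactorizations with condition number at most $\kappa$, and the goal of matching each learner's best $k$ labels within a fixed tolerance. For large $\rho=\min\{\sqrt k,\kappa\}$, the best factorization-independent rule that selects before reading labels has worst-case cost
$$k\binom{Lr^2+\lceil\rho\rceil}{\lceil\rho\rceil}^{\Theta(1)}.$$
Every invariant acquisition Gram, with any objective, can therefore need $(Lr^2)^{\Omega(\sqrt k)}$ labels where raw factor gradients need $5k$. Reading the labels once removes the exponential. An explicit invariant rule with two batches uses polynomially many labels in $L$, $r$ and $k$, while every invariant rule can need $\Omega(Lr^2k)$. Both upper bounds are independent of pool size and model width, and hold for any bounded linear family of Gaussian priors.

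## 1 INTRODUCTION

A LoRA update $BA$ (Hu et al., 2022) can also be stored as $(BQ)(Q^{-1}A)$. The two checkpoints predict alike, but their factor gradients define different kernels. Can one choice of labels serve all these learners, and how many labels does it take?

Anonymous (2026) shows that refactorization changes the purchases of a posterior-variance selector and can raise its label cost without bound. That paper restores reproducibility with the balanced Gram $K_{\rm bal}$, which depends only on the effective update and effective gradients. In its cost constructions, $K_{\rm bal}$ is also the true prior covariance. This leaves open whether invariance is affordable in general, and whether another invariant Gram or objective would do better.

We optimize over all factorization-independent rules and compare each learner with its own best $k$ labels. Table 1 summarizes the answer.

Table 1: **Worst-case labels needed to come within $1/10$ of the best $k$-label risk**, for $r\ge2$ and large $\rho=\min\{\sqrt k,\kappa\}$.

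| Acquisition rule | Labels | Source |
|---|---|---|
| May use the factorization | at most $5k$ | standard; Proposition 2 |
| Invariant, one batch | $k\binom{Lr^2+\lceil\rho\rceil}{\lceil\rho\rceil}^{\Theta(1)}$ | Theorems 1 and 2 |
| Invariant, two or more batches | $(Lrk)^{\Theta(1)}$ | Theorem 3 and Proposition 1 |

The binomial coefficient counts polynomials of degree about $\rho$ in the factorization's gradient metric. A good estimator can be compressed to that degree, and LoRA tasks exist for which no compression to a much lower degree is possible. The second batch helps for a different reason. A first batch can estimate the part of the metric that labels reveal, and the remaining error affects only polynomially many directions.

## 2 Learners and Label Costs

### 2.1 From factorizations to learners

Fix a scalar-output model with $L$ LoRA blocks whose updates have rank $r$. Let $g(x)=(g_{B,l}^\top,g_{A,l})_{l\le L}$ be the output gradient at balanced factors. It consists of $2L$ matrices with $r$ rows, and $K_{\rm bal}(x,x')=\langle g(x),g(x')\rangle$.

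A factorization is a tuple $Q\in GL(r)^L$ applied to the balanced factors. Its coordinate Jacobian has condition number
$$\kappa(Q)=\max_l\max\{\|Q_l\|^2,\|Q_l^{-1}\|^2\}.$$
Its raw gradient Gram, divided by $\kappa(Q)$, is $K_Q(x,x')=\langle g(x),M_Qg(x')\rangle$, where on block $l$
$$M_Q(X,X')=\kappa(Q)^{-1}\big((Q_lQ_l^\top)^{-1}X,\;Q_lQ_l^\top X'\big).$$
The division keeps signal strength bounded, since $\kappa(Q)^{-2}I\preceq M_Q\preceq I$. All the $M_Q$ lie in a linear space of dimension $n=Lr(r+1)$.

A *task* consists of the model, a pool $x_1,\dots,x_N$ and a finitely supported target distribution $\pi$. We require $\|g(x)\|\le1$ on pool and targets. Targets need not be candidates, as in targeted data selection (Xia et al., 2024; Hübotter et al., 2024).

Under $Q$, the teacher $f$ is a centered Gaussian process with covariance $K_Q$. This is the first-order effect of perturbing the stored factors isotropically. Each candidate can be purchased once, and its label is $f(x_i)$ plus independent unit Gaussian noise. Learner $Q$ predicts with the posterior mean, which is ridge-one regression with kernel $K_Q$. Its risks are
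$$R_Q(S)=\mathbb E_{x\sim\pi}\operatorname{Var}\big(f(x)\mid y_S\big),\qquad R_Q^*(k)=\min_{|O|\le k}R_Q(O).$$
Posterior variances do not depend on label values, so an adaptive rule has risk $\mathbb E R_Q(S)$.

### 2.2 Matching a budget without the factorization

Following Anonymous (2026), a rule is *factorization independent*, or *invariant*, if it does not use $Q$. It may use the whole task, $k$, randomness and labels from earlier batches. A one-batch rule reads no labels while selecting. This class includes sequential variance selection with $K_{\rm bal}$ at a frozen checkpoint, and every other selector driven only by invariant Grams.

Fix $\kappa\in[1,\infty]$ and put $\rho=\min\{\sqrt k,\kappa\}$. A rule *matches budget $k$ within $\epsilon$* if
$$\mathbb E R_Q(S)\le R_Q^*(k)+\epsilon\qquad\text{whenever }\kappa(Q)\le\kappa.$$
Let $m_b$ be the least $m$ such that every task admits an invariant rule that matches budget $k$ within $1/10$ using at most $b$ batches and $m$ labels. It depends only on $L,r,k,\kappa$. Pools and widths are unrestricted, so even its finiteness needs proof.

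## 3 How Invariance Changes Label Cost

### 3.1 Every invariant geometry can be expensive

**Theorem 1 (lower bound for one batch).** Suppose $\rho\ge24$. Put $d=\lfloor\rho/24\rfloor$ and
$$D_0=\binom{\lceil Lr^2/25\rceil+d}{d}\quad(r\ge2),\qquad D_0=\sum_{j\le d}\binom Lj\quad(r=1).$$
There are a task with one target and a finitely supported distribution $\mu$ on factorizations with $\kappa(Q)=\rho$ such that:

1. Each $Q$ in the support has a set $O_Q$ of $k$ candidates with $R_Q(O_Q)\le3/32$.
2. Every set $S$ with $|S|\le kD_0/64$ has $\mathbb E_{Q\sim\mu}R_Q(S)\ge2/5$. Hence $m_1>kD_0/64$.
3. The separation also holds for one fixed teacher shared by all factorizations, with unit label noise or none. Ridge learner $Q$ has mean squared error below $1/5$ on $O_Q$. On every set in item 2, the $\mu$-average error is at least $3/5$.

Appendix A.2 gives the proof. By item 3, the effect does not depend on tying the teacher to the factorization. With that teacher and noiseless labels, the bound applies even to fully adaptive invariant rules, because their observations are the same for every $Q$.

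**Why one set cannot serve every learner.** Every candidate measures the same weak target signal plus a much larger nuisance term. Each factorization suppresses the nuisance in one group of $k$ candidates, whose average then reveals the target. For almost any other group, a small change of the teacher alters the target and leaves the labels nearly unchanged. The opposite scalings of the two LoRA factors let us build at least $D_0$ effectively different groups.

### 3.2 The lower bound has the right form

**Theorem 2 (upper bound for one batch).** Let $0<\epsilon\le1$ and $d=\lceil3\rho/\sqrt\epsilon\rceil$. Every task admits a randomized invariant one-batch rule that matches budget $k$ within $\epsilon$ and buys at most
$$\frac{16k\rho^2}{\epsilon^2}\binom{n+d}{d}$$
labels.

**Why the square root appears.** Regard the best $k$-label estimator as a function of $M_Q$, and expand it by polynomial degree. The risk couples only adjacent degrees because $M_Q$ enters it linearly. Tapering the expansion to zero over $d$ degrees costs $O(\rho^2/d^2)$. The tapered estimators form a low-rank family, so a typical learner can use the labels of sufficiently many others. Appendix A.3 gives the details.

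**Corollary 1 (price of invariance).** There are absolute constants $c,C,\rho_0>0$ such that, for all $L\ge1$, $r\ge2$ and $\rho\ge\rho_0$,
$$\binom{Lr^2+\lceil\rho\rceil}{\lceil\rho\rceil}^{c}\le\frac{m_1}{k}\le\binom{Lr^2+\lceil\rho\rceil}{\lceil\rho\rceil}^{C}.$$
The same holds for $r=1$ when $L\ge\rho$. In particular, $m_1=(Lr^2)^{\Theta(\sqrt k)}$ when $\kappa\ge\sqrt k\ge\rho_0$ and $Lr^2\ge k$.

For large adapters, the overhead is thus a power of $Lr^2$. The exponent grows linearly with the allowed condition number until it saturates at order $\sqrt k$.

## 4 Recovering a Polynomial Label Cost

### 4.1 Two batches suffice

**Theorem 3 (one round of feedback).** Let $0<\epsilon\le1$. There is a deterministic invariant two-batch rule that, on every task and for $\kappa=\infty$, matches budget $k$ within $\epsilon$ using
$$O\big(n^6k^8\epsilon^{-11}\log(nk/\epsilon)\big)$$
labels. It uses polynomially many matrix operations and one convex least-squares fit in $n+1$ variables.

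**Why identification is unnecessary.** There is only one teacher draw, so the labels may never determine $M_Q$. The first batch grows until no further pair of labels adds much information about the metric. On any small set of candidates, the error of the fitted metric is then almost confined to the span of the first batch. There its squared Frobenius norm has mean $O(n)$, however large that batch is. The second batch treats all possible directions of this error as additional prediction targets. Appendix A.4 specifies the rule and proves the guarantee.

When $Lr^2$ and $\kappa$ are of order $\sqrt k$ and $r\ge2$, one batch needs $e^{\Theta(\sqrt k)}$ labels and two batches need $k^{O(1)}$.

### 4.2 What feedback cannot remove

**Proposition 1 (lower bound for any number of batches).** If $\kappa\ge4$, then $m_b\ge Lr^2k/54$ for every $b$.

The next two facts follow from standard arguments. They show that the exponential cost requires both invariance and a target distribution different from the pool's.

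**Proposition 2 (two inexpensive cases).** Greedy reduction of $R_Q$, which uses $Q$, matches budget $k$ within $\epsilon$ after $\lceil2k\log(1/\epsilon)\rceil$ labels. If $\pi$ is uniform on the pool, then $\lceil3k/\epsilon\rceil$ uniform draws also suffice, or the whole pool if it is smaller.

Appendix A.5 proves both propositions.

## 5 Related Work

**Factorization and acquisition.** Anonymous (2026) introduces factorization-independent acquisition, using the balanced geometry of Castin et al. (2026). Its cost separations concern one selector and grow with pool size. Ours concern all invariant selectors and come with upper bounds that do not involve the pool. Gauge invariance also appears in LoRA optimization (Yen et al., 2025) and private training (Wang & Zhang, 2026).

**Reusable labels and robust design.** Lowell et al. (2019) find that actively selected data transfer unreliably between models. Van Tulder & Loog (2022) argue that universal reusability is impossible. Corollary 1 quantifies the labels needed to restore it within a family. Robust observation selection seeks a good common design for several objectives (Krause et al., 2008; Attia et al., 2023), whereas our benchmark is each objective's own optimum. Greedy guarantees for prediction risk assume a known prior (Chamon & Ribeiro, 2017; Mussmann, 2026).

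**Unknown kernel parameters.** Krause & Guestrin (2007) bound the advantage of sequential over fixed Gaussian-process designs, for information criteria, by the entropy of the kernel parameters. They also propose exploring the parameters before exploiting them. Our results concern prediction risk and count labels. We know of no earlier matching bounds for this cost over linear families of priors.

**Proof techniques.** The telescoping identity in Lemma 2 is the hybrid argument of quantum query complexity (Bennett et al., 1997), in the form used for unitary oracles by Belovs (2015). Its starting vector comes from covariant estimation (Chiribella et al., 2004). The degree count parallels the polynomial method (Farhi et al., 1999; Beals et al., 2001). The taper is a discrete IMS localization (Cycon et al., 1987), and the metric fit is a quadratic variance-component estimator in the tradition of Rao (1971). We prove the versions we use.

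## 6 Discussion

The proofs of the label bounds in Theorems 2 and 3 use only that the operators $M_Q$ lie between $\kappa^{-2}I$ and $I$ in an $n$-dimensional space. They therefore also cover variance-component and multiple-kernel models dominated by a kernel with diagonal at most one.

The results are worst-case statements about linearized Gaussian learners at a frozen checkpoint. The hard tasks have very large pools and widths, and we make no claim that they resemble language data. Acquisition is invariant, while the final predictor uses its own kernel. Theorem 3 needs labels drawn under that kernel, and item 3 of Theorem 1 shows that some such link is necessary. We have not determined the optimal exponents in Theorem 3 or the optimal dependence on $\epsilon$.

## 7 Conclusion

No invariant acquisition geometry fixed before labeling is inexpensive for every LoRA learner. In the worst case, its overhead is polynomially equivalent to the dimension of the polynomials of degree $\min\{\sqrt k,\kappa\}$ in the gradient metric. An invariant rule can avoid this cost by estimating the geometry from one batch of labels.

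## A PROOFS

**Reading guide.** Appendix A.1 expresses risk as a distance. Appendices A.2–A.4 prove the three theorems and can be read independently. Appendix A.5 proves the propositions. Matrices use the Frobenius inner product, and $\|\cdot\|$ on operators is the spectral norm. We write $\langle u,v\rangle_C=\langle u,Cv\rangle$ and $\|u\|_C^2=\langle u,u\rangle_C$.

### A.1 Risk as a distance

Append one noise coordinate per candidate:
$$z_i=(g(x_i),e_i),\qquad a_x=(g(x),0),\qquad C_Q=M_Q\oplus I_N,\qquad \mathcal Z_S=\operatorname{span}\{z_i:i\in S\}.$$
Call the ambient space $\mathcal E$. For $\xi\sim\mathcal N(0,C_Q)$, the model is $f(x)=\langle\xi,a_x\rangle$ and $y_i=\langle\xi,z_i\rangle$. Gaussian conditioning gives
$$R_Q(S)=\mathbb E_x\min_{u\in\mathcal Z_S}\|a_x-u\|_{C_Q}^2\le1. \tag{1}$$

**Lemma 1 (size of an optimal estimator).** The minimizer $u=\sum_{i\in S}\alpha_iz_i$ in (1) has $\|\alpha\|^2\le1/2$. If $|S|\le k$ and $\kappa(Q)\le\kappa$, then $\|u\|\le\rho$.

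*Proof.* Orthogonality gives $\|u\|_{C_Q}^2+\|a_x-u\|_{C_Q}^2\le1$. The noise coordinates contribute $\|\alpha\|^2$ to each term, which proves the first claim. Next, $\|u\|^2\le\|\alpha\|_1^2+\|\alpha\|^2\le(k+1)/2\le k$. Also $\|u\|^2\le\kappa^2\|u\|_{C_Q}^2\le\kappa^2$. ∎

### A.2 Proof of Theorem 1: many groups with different nuisance terms

**Lemma 2 (small overlaps from short vectors).** Let $\Gamma\subseteq O(s)$ be a compact group. Let $\mathcal P$ be the space of functions on $\Gamma^L$ given by polynomials of degree at most $d$ in the matrix entries, and put $D=\dim\mathcal P$. There are a function $\varphi$, a finitely supported distribution $\mu$ on $\Gamma^L$, and matrices $Y_{T,l},Z_{T,l}$ of one common shape with $s$ rows, such that for all $T,T'\in\Gamma^L$,
$$\sum_l\|Y_{T,l}\|_F^2\le d,\qquad\sum_l\|Z_{T,l}\|_F^2\le d,$$
$$\sum_l\langle Z_{T,l},(T_l-T_l')Y_{T',l}\rangle=1-\varphi(T,T').$$
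Moreover, $\mathbb E_{T\sim\mu}\varphi(T,T')^2=1/D$ for every $T'$.

*Proof.* Give $\mathcal P$ the $L^2$ inner product of Haar probability measure, and let $p_T\in\mathcal P$ represent evaluation at $T$. Then $\mathbb E_T\,p_Tp_T^\top=I$ on $\mathcal P$. Left translation by $T$ is an isometry of $\mathcal P$ taking $p_I$ to $p_T$. All the $p_T$ therefore have the same norm, and taking traces gives $\|p_T\|^2=D$. By Carathéodory's theorem, $\mathbb E_{T\sim\mu}p_Tp_T^\top=I$ also holds for some finitely supported $\mu$. Thus $\varphi(T,T')=\langle p_T,p_{T'}\rangle/D$ has the required second moment.

Let $\widetilde T=1\oplus T_1\oplus\dots\oplus T_L$ act on $V=\mathbb R^{1+Ls}$. Define the linear map
$$\Lambda:V^{\otimes d}\otimes V^{\otimes d}\to\mathcal P,\qquad\Lambda(u\otimes u')(T)=\langle u,\widetilde T^{\otimes d}u'\rangle.$$
It is onto and intertwines $\widetilde T^{\otimes d}\otimes I$ with left translation by $T$. Both actions are orthogonal, so $\Lambda^*(\Lambda\Lambda^*)^{-1/2}$ is an intertwining isometry. Let $\psi$ be the image of $p_I/\sqrt D$ under it.

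Let $\psi_T^j$ be the unit vector obtained by applying $\widetilde T$ to the first $j$ tensor factors of $\psi$. Then $\varphi(T,T')=\langle\psi_T^d,\psi_{T'}^d\rangle$, and
$$\langle\psi_T^{j-1},\psi_{T'}^{j-1}\rangle-\langle\psi_T^j,\psi_{T'}^j\rangle=\langle\psi_T^j,(\widetilde T-\widetilde T')_{(j)}\psi_{T'}^{j-1}\rangle,$$
where the subscript means action on factor $j$. Reshape $\psi_T^j$ and $\psi_T^{j-1}$ into matrices whose rows are indexed by factor $j$. Concatenate them over $j=1,\dots,d$ to form $Z_T$ and $Y_T$, respectively. Discard the first row, on which $\widetilde T-\widetilde T'$ vanishes, and split the remaining rows into $L$ blocks. Summing the last display over $j$ completes the proof. ∎

**From group elements to factorizations.** We need isometries $\iota,\iota':\mathbb R^s\to\mathbb R^r$ and symmetric orthogonal matrices $U(t)$ with
$$\iota'^\top U(t)\iota=t\qquad(t\in\Gamma). \tag{2}$$
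There are three constructions. In the last two, pad $U(t)$ with a diagonal entry $1$ if $r$ is odd.

- For $r=1$ and $\Gamma=O(1)$, take $U(t)=t$ and $\iota=\iota'=1$.
- For $r\ge2$ and $\Gamma=O(\lfloor r/2\rfloor)$, take $U(t)=\begin{pmatrix}0&t^\top\\t&0\end{pmatrix}$. Let $\iota,\iota'$ include the first and second coordinate blocks.
- For $r\in\{2,3\}$ and $\Gamma=SO(2)$, take $U(t)=Jt$ with $J=\operatorname{diag}(1,-1)$. Let $\iota$ include the first two coordinates and put $\iota'=\iota J$.

Use the first for $r=1$, the third for $r=2,3$, and the second for $r\ge4$.

For $r=1$, multilinear monomials give $D=D_0$. For $r\ge2$, the strictly upper-triangular entries are local coordinates on $\Gamma$ near the identity, so their monomials are linearly independent. There are $Ls(s-1)/2\ge Lr^2/25$ such entries. Hence $D\ge D_0$.

Put $\Pi_{T,l}=(I+U(T_l))/2$, an orthogonal projection, and define
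$$Q_{T,l}=\rho^{1/2}\Pi_{T,l}+\rho^{-1/2}(I-\Pi_{T,l}).$$
Then $\kappa(Q_T)=\rho$. Write $M_T,K_T,R_T$ for the corresponding quantities, and set $\delta=\rho^{-2}$ and $\sigma^2=(1+\delta)/2$. On each block,
$$M_T(X,X')=\sigma^2(X,X')+\tfrac{1-\delta}2\big({-U(T_l)X},\,U(T_l)X'\big). \tag{3}$$

**Suppressed and active directions.** Define gradient vectors
$$b_T=\big(\Pi_{T,l}\iota Y_{T,l},\ (I-\Pi_{T,l})\iota Y_{T,l}\big)_l,\qquad w_T=\big({-(I-\Pi_{T,l})\iota'Z_{T,l}},\ \Pi_{T,l}\iota'Z_{T,l}\big)_l.$$
Both have squared norm at most $d$. Equation (3) gives $M_Tb_T=\delta b_T$ and $M_Tw_T=w_T$. Since $\Pi(I-\Pi')-(I-\Pi)\Pi'=\Pi-\Pi'$, equation (2) and Lemma 2 give
$$\langle w_T,b_{T'}\rangle=\tfrac12\big(1-\varphi(T,T')\big). \tag{4}$$

Append a new column to both gradient matrices of block one. Let $a$ equal $e_1/\sqrt2$ in these two columns and zero elsewhere. Then $\|a\|=1$ and $\|a\|_{M_T}^2=\sigma^2$. Also, $a$ is orthogonal and $M_T$-orthogonal to every $b_{T'}$ and $w_{T'}$.

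**The task.** The target has gradient $a$. For each $T'$ in the support of $\mu$, the pool contains a group $O_{T'}$ of $k$ candidates with gradient
$$g_{T'}=\frac1{\sqrt k}\Big(4a+\frac{\rho}{\sqrt{2d}}\,b_{T'}\Big),\qquad\|g_{T'}\|^2\le\frac{16+\rho^2/2}k\le1.$$

These are actual LoRA gradients. Take the output $\sum_l\langle B_lA_l,x_l\rangle$ at the balanced checkpoint $B_l=A_l^\top=\binom{I_r}{0}$. The input block $x_l=\begin{pmatrix}0&X'\\X^\top&0\end{pmatrix}$ has gradient $(X,X')$, up to $r$ leading zero columns. Entries in its lower-right block do not affect gradients and can be used to make all inputs distinct.

**Each learner has $k$ good labels.** Average the labels of $O_T$ and multiply by $\sqrt k/4$. Under $Q_T$, this estimates the target with mean squared error
$$\frac{\rho^2}{32d}\,\delta\|b_T\|^2+\frac1{16}\le\frac3{32}.$$

**No small set is good on average.** Put $v=a/\sigma^2-(8\sqrt{2d}/\rho)w_T$. By (4) and $d\le\rho/24$,
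$$\langle v,a\rangle_{M_T}=1,\qquad\langle v,g_{T'}\rangle_{M_T}=\frac{4\varphi(T,T')}{\sqrt k},\qquad\|v\|_{M_T}^2\le2+\frac{128d^2}{\rho^2}\le\frac94.$$
Let $T(i)$ be the group of candidate $i$. For any coefficients $\alpha$ on $S$,
$$1=\Big\langle v,\,a-\sum_i\alpha_ig_{T(i)}\Big\rangle_{M_T}+\sum_i\alpha_i\frac{4\varphi(T,T(i))}{\sqrt k}.$$
Cauchy–Schwarz and (1) yield
$$\frac1{R_T(S)}\le\frac94+\frac{16}k\sum_{i\in S}\varphi(T,T(i))^2.$$
If $|S|\le kD_0/64$, the right side has $\mu$-mean at most $5/2$. Jensen's inequality gives $\mathbb E_\mu R_T(S)\ge2/5$. The same holds for a random $S$ independent of $T$. Since $2/5>3/32+1/10$, item 2 follows.

**One fixed teacher.** Take $f(x)=\langle a,g(x)\rangle$, whose target value is $1$. Let $\alpha$ be learner $T$'s ridge coefficients on $S$, which are the minimizing coefficients in (1). The kernel value between $x_i$ and the target is $\sigma^2f(x_i)$. Hence $\sigma^2-R_T(S)=\sigma^2\sum_i\alpha_if(x_i)$, and the bias is
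$$\beta=1-\sum_i\alpha_if(x_i)=R_T(S)/\sigma^2.$$
The component of $a-\sum_i\alpha_ig_{T(i)}$ along $a$ is $\beta a$, so $R_T(S)\ge\sigma^2\beta^2+\|\alpha\|^2$.

The mean squared error is $\beta^2+\|\alpha\|^2$ with noise and $\beta^2$ without. In both cases it lies between $(R_T(S)/\sigma^2)^2$ and $R_T(S)/\sigma^2$. Items 1 and 2, Jensen's inequality and $1/2\le\sigma^2\le0.501$ prove item 3. ∎

### A.3 Proof of Theorem 2: tapering the polynomial degree

Put $D=\binom{n+d}d$ and $h=\lceil16\rho^2D/\epsilon^2\rceil$. Fix an optimal set $O_Q$ of size at most $k$ for every admissible $Q$. We first show that any admissible $Q_1,\dots,Q_h$ satisfy
$$\frac1h\sum_tR_{Q_t}\Big(\bigcup_{t'\ne t}O_{Q_{t'}}\Big)\le\frac1h\sum_tR_{Q_t}^*(k)+\epsilon. \tag{5}$$

**Degree decomposition.** Fix a target $x$, and let $u^{(t)}$ be the minimizer in (1) for $Q_t$ and $O_{Q_t}$. In $\mathbb R^h\otimes\mathcal E$, set
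$$u=(u^{(t)})_t,\qquad a=(a_x)_t,\qquad C=\bigoplus_tC_{Q_t}.$$
Lemma 1 gives $\|u\|^2\le h\rho^2$.

Let $\mathcal P_j\subseteq\mathbb R^h$ consist of the evaluations at $M_{Q_1},\dots,M_{Q_h}$ of polynomials of degree at most $j$ in their $n$ coordinates. Then $\dim\mathcal P_d\le D$. Split $\mathbb R^h$ into the $d+1$ orthogonal spaces
$$\mathcal P_1,\quad\mathcal P_2\ominus\mathcal P_1,\quad\dots,\quad\mathcal P_d\ominus\mathcal P_{d-1},\quad\mathcal P_d^\perp.$$
Tensor them with $\mathcal E$ to obtain $\mathcal H_0,\dots,\mathcal H_d$.

The entries of $C_{Q_t}$ are affine in $M_{Q_t}$. Therefore $Ca\in\mathcal H_0$, and $C$ maps $\mathcal P_j\otimes\mathcal E$ into $\mathcal P_{j+1}\otimes\mathcal E$. By symmetry, $C\mathcal H_i\perp\mathcal H_j$ whenever $|i-j|\ge2$.

**The taper.** Let $\Phi$ and $\Psi$ multiply $\mathcal H_j$ by $\cos(j\pi/2d)$ and $\sin(j\pi/2d)$. Write $u_j$ for the component of $u$ in $\mathcal H_j$. Then
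$$\|\Phi u\|_C^2+\|\Psi u\|_C^2=\|u\|_C^2-2\Big(1-\cos\frac\pi{2d}\Big)\sum_{j<d}\langle u_j,Cu_{j+1}\rangle\le\|u\|_C^2+\frac3{d^2}\|u\|^2.$$
Also $\langle Ca,\Phi u\rangle=\langle Ca,u\rangle$, since $\Phi$ fixes $\mathcal H_0$. Consequently
$$\|a-\Phi u\|_C^2\le\|a-u\|_C^2+h\epsilon/3\le4h/3.$$

**Removing each learner's own labels.** We have $\Phi=F\otimes I$, where $0\preceq F\preceq I$ and $\operatorname{rank}F\le D$. Thus $\sum_tF_{tt}^2\le D$. Define $\widetilde u^{(t)}=\sum_{t'\ne t}F_{tt'}u^{(t')}$, which uses only the other learners' labels. Then
$$\|\Phi u-\widetilde u\|_C^2\le\rho^2D\le h\epsilon^2/16.$$
The triangle inequality gives
$$\|a-\widetilde u\|_C^2\le\|a-u\|_C^2+h\epsilon\Big(\frac13+\frac1{\sqrt3}+\frac1{16}\Big)\le\|a-u\|_C^2+h\epsilon.$$
Averaging over $x$ proves (5).

**One rule for all factorizations.** Draw the $Q_t$ independently from any finitely supported distribution $\nu$ on admissible factorizations. By (5) and exchangeability, some set $S$ of size at most $k(h-1)$ satisfies $\mathbb E_{Q\sim\nu}[R_Q(S)-R_Q^*(k)]\le\epsilon$.

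There are finitely many sets of this size. For each finite family of factorizations, the minimax theorem gives a distribution on these sets with expected excess risk at most $\epsilon$ for every member. Each factorization imposes a closed constraint on a compact simplex, so one distribution satisfies all constraints. Finally, $k(h-1)\le16k\rho^2D/\epsilon^2$. ∎

**Proof of Corollary 1.** For positive integers $x\le y$, the quantity $\log\binom{x+y}x$ is within absolute constant factors of $x\log(ey/x)$. Changing either argument by a bounded factor therefore changes it by a bounded factor. This compares the binomials in Theorems 1 and 2 with the one in the corollary.

That binomial exceeds $\rho$, so a fixed power of it absorbs the factor $1600\rho^2$. For large $\rho_0$, we also have $D_0/64\ge\sqrt{D_0}$. When $r=1$ and $L\ge\rho$, use $D_0\ge(L/d)^d$ with $d=\lfloor\rho/24\rfloor$. ∎

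### A.4 Proof of Theorem 3: estimating the observable geometry

Let $\mathcal L$ be the space of operators on $\mathcal E$ that multiply each gradient matrix on the left by a symmetric $r\times r$ matrix, and the noise coordinates by a scalar. It contains every $C_Q$ and has dimension $p=n+1$. Let $|\Delta|$ be the Euclidean norm of the entries of these $2L$ matrices and the scalar. Then
$$\|\Delta\|\le|\Delta|\le\sqrt p\,\|\Delta\|.$$
For a general linear family, John's ellipsoid theorem supplies a Euclidean norm with this property. Set
$$\lambda=\frac\epsilon{8k},\qquad\zeta=\sqrt{\frac{12p}\epsilon},\qquad\eta=\frac\lambda\zeta,\qquad q=\Big\lceil\frac{8p}{\lambda\eta^2}\Big\rceil\ge k,\qquad\gamma=\frac\lambda{12q\zeta}.$$
Let $P_S$ be the Euclidean projection onto $\mathcal Z_S$. Define the quadratic form
$$V_S(\Delta)=|\Delta|^2+\|P_S\Delta P_S\|_F^2\qquad(\Delta\in\mathcal L).$$
It increases with $S$. Its determinant is taken relative to $|\cdot|$.

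**The rule.**

1. Start with $S=\varnothing$. While some $i,j$, possibly equal, satisfy $\det V_{S\cup\{i,j\}}>(1+\gamma^2)\det V_S$, add them. Purchase $S$ and write $P=P_S$.
2. The labels determine $Y=P\xi$. Choose $\widehat C\in\mathcal L$ with $0\preceq\widehat C\preceq I$ minimizing $\|P\widehat CP-YY^\top\|_F$. Put $H=\widehat C+\lambda I$.
3. Take bases $(F_j)$ and $(G_j)$ of $\mathcal L$ that are orthonormal for $|\cdot|$ and $V_S$, respectively. Put
$$W=\sum_jF_j\,\mathbb E_x[a_xa_x^\top]\,F_j+\sum_j(PG_jP)^2.$$
4. Start with $S'=\varnothing$. Let $\Pi$ be the $H$-orthogonal projection onto $\mathcal Z_{S'}$, and let $r_i=z_i-\Pi z_i$. While some $\langle r_i,Wr_i\rangle>\eta^2$, add $i$ and update $\Pi$. Purchase $S'\setminus S$.

No step uses $Q$.

**Label count.** We have $1\le\det V_S\le(1+|S|)^p$. After $t$ iterations of step 1, therefore, $(1+\gamma^2)^t\le(1+2t)^p$. This gives $|S|=O(p\gamma^{-2}\log(p/\gamma))$.

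Each of the $2p$ summands of $W$ has trace at most one. The residuals selected in step 4 are mutually $H$-orthogonal, with squared $H$-norm at most $4$. Hence
$$|S'|\,\eta^2/4\le\operatorname{tr}(H^{-1}W)\le2p/\lambda,$$
so $|S'|\le q$. Since $q=O(p^2k^3\epsilon^{-4})$ and $\gamma^{-2}=O(p^5k^8\epsilon^{-11})$, the stated count follows.

**Estimation error.** Fix $Q$, and write $C=C_Q$ and $\Delta=C-\widehat C$. Step 2 projects $YY^\top$ onto a closed convex subset of $P\mathcal LP$ that contains $PCP=\mathbb EYY^\top$. Thus $\|P\Delta P\|_F$ is at most the norm of the orthogonal projection of $YY^\top-PCP$ onto $P\mathcal LP$.

This space has dimension at most $p$. For symmetric $F$ with $\|F\|_F=1$, Gaussianity gives $\operatorname{Var}(Y^\top FY)\le2\|PCP\|^2\le2$. Hence $\mathbb E\|P\Delta P\|_F^2\le2p$. Also $|\Delta|^2\le p$. By Markov's inequality, with probability at least $1-\epsilon/4$,
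$$V_S(\Delta)\le\zeta^2. \tag{6}$$
Assume (6) until the last paragraph of the proof.

**The error is almost confined to the first batch.** At the end of step 1, monotonicity and the determinant bound give $V_{S\cup\{i,j\}}\preceq(1+\gamma^2)V_S$ for all $i,j$. With $P'=P_{S\cup\{i,j\}}$,
$$\|P'\Delta P'-P\Delta P\|_F^2=V_{S\cup\{i,j\}}(\Delta)-V_S(\Delta)\le\gamma^2\zeta^2.$$
Let $w=\sum_i\beta_iz_i$ have at most $q$ nonzero coefficients. Its noise coordinates give $\|\beta\|\le\|w\|$. Decompose it as
$$w=Pw+\sum_i\beta_i(I-P)z_i.$$
Any two of these terms lie in a common $\mathcal Z_{S\cup\{i,j\}}$. Their norms sum to at most $(1+\sqrt{2q})\|w\|$. Expanding bilinearly gives
$$|\langle w,(\Delta-P\Delta P)w\rangle|\le6q\gamma\zeta\|w\|^2=\tfrac\lambda2\|w\|^2. \tag{7}$$

**The second batch covers the remaining error.** Expand $C$ in the basis $(F_j)$ and $\Delta$ in the basis $(G_j)$. Cauchy–Schwarz and the stopping condition of step 4 give, for every candidate $i$,
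$$\mathbb E_x\langle Ca_x,r_i\rangle^2\le p\eta^2,\qquad\|P\Delta Pr_i\|\le\zeta\eta=\lambda. \tag{8}$$

Let $O$ attain $R_Q^*(k)$. For each $x$, let $u=\sum_{i\in O}\alpha_iz_i$ be the minimizer in (1). Put $\widetilde u=\Pi u\in\mathcal Z_{S'}$ and $e=u-\widetilde u=\sum_i\alpha_ir_i$. Then
$$\|a_x-\widetilde u\|_C^2-\|a_x-u\|_C^2=2\langle Ca_x,e\rangle+\|\widetilde u\|_C^2-\|u\|_C^2.$$
Since $\|\alpha\|\le1$, equation (8) gives
$$2\,\mathbb E_x|\langle Ca_x,e\rangle|\le2\eta\sqrt{kp}\le\epsilon/4,\qquad\|P\Delta Pe\|\le\lambda\sqrt k.$$

Now write $C=H-\lambda I+P\Delta P+(\Delta-P\Delta P)$. Use $\|\widetilde u\|_H\le\|u\|_H$, and apply (7) to both $u$ and $\widetilde u$:
$$\begin{aligned}\|\widetilde u\|_C^2-\|u\|_C^2&\le\lambda(\|u\|^2-\|\widetilde u\|^2)+\lambda\sqrt k\,(\|u\|+\|\widetilde u\|)+\tfrac\lambda2(\|u\|^2+\|\widetilde u\|^2)\\&\le2\lambda\|u\|^2+\lambda k\le3\epsilon/8.\end{aligned}$$
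The second line uses $\sqrt k\,t\le(k+t^2)/2$ and Lemma 1.

Thus $R_Q(S\cup S')\le R_Q^*(k)+5\epsilon/8$ whenever (6) holds. Otherwise the risk is at most one, which adds at most $\epsilon/4$ in expectation. ∎

### A.5 Proofs of Propositions 1 and 2

Let $c_S$ be the posterior covariance function after observing $S$. The conditioning formula and $(I+c_S[O,O])^{-1}\preceq I$ give the standard bound
$$R_Q(S)-R_Q(S\cup O)\le\sum_{i\in O\setminus S}\mathbb E_x\,c_S(x,x_i)^2. \tag{9}$$

**Proposition 1.** Put $s=\max\{1,\lfloor r/2\rfloor\}\ge r/3$. Let $T_1,\dots,T_L$ be independent uniform signed permutation matrices in $O(s)$. Use the first or second construction for (2), and define $Q_T$ with $4$ in place of $\rho$. In (3), we then have $\sigma^2=17/32$ and $(1-\delta)/2=\tau$, where $\tau=15/32$.

Give the target the gradient $(\iota',\iota')_l/\sqrt{2Ls}$. For each possible $T'$, include $k$ candidates with gradient
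$$\big({-\iota T_l'^\top},\ \iota T_l'^\top\big)_l\big/\sqrt{2Lsk}.$$
These gradients are realized as in Appendix A.2. By (3), the covariance between any two candidates is independent of $T$. The purchases of an invariant rule are therefore independent of $T$, however adaptive the rule is.

A candidate in group $T'$ has target covariance
$$\frac{\tau}{Ls\sqrt k}\sum_l\operatorname{tr}(T_lT_l'^\top).$$
Each trace has mean zero and second moment one, so this covariance has mean square $\tau^2/(Ls^2k)$. By (9), a rule with $m$ labels reduces risk by at most $\tau^2m/(Ls^2k)$ on average over $T$.

Group $T$ itself reduces risk by $\tau^2/(1+\sigma^2)=32\tau^2/49$. Matching it within $1/10$ requires
$$m\ge\Big(\frac{32}{49}-\frac1{10\tau^2}\Big)Ls^2k\ge\frac{Ls^2k}6\ge\frac{Lr^2k}{54}.\qquad∎$$

**Proposition 2.** Let $O$ attain $R_Q^*(k)$. Buying $i\notin S$ reduces risk by at least $\frac12\mathbb E_x\,c_S(x,x_i)^2$. By (9), each greedy step removes at least a $1/(2k)$ fraction of any positive excess over $R_Q(O)$. This proves the first claim.

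For the second, let $S_t$ contain the first $t$ independent uniform draws, with $t\le m\le N$. Fix $i\in O$. The values $c_{S_t}(x_i,x_j)$ for $j\in S_t$ are the ridge coefficients for predicting $f(x_i)$. By Lemma 1, their squares sum to at most one. Drawing $j\notin S_t$ lowers the variance at $x_i$ by at least $c_{S_t}(x_i,x_j)^2/2$. Hence
$$\mathbb E\,\frac1N\sum_jc_{S_t}(x_i,x_j)^2\le2\,\mathbb E\big[c_{S_t}(x_i,x_i)-c_{S_{t+1}}(x_i,x_i)\big]+\frac1N.$$
Average over $t<m$, sum over $i\in O$, and apply (9). Since risk decreases with $t$,
$$\mathbb E R_Q(S_m)\le R_Q^*(k)+k\Big(\frac2m+\frac1N\Big)\le R_Q^*(k)+\frac{3k}m.\qquad∎$$
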